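# A SHORT CONVERGENCE PROOF FOR THE TRACE MINIMIZATION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the convergence theorem of Sameh and Wisniewski for trace minimization, with exact inner solutions and no shifts, applied to $Ax=\lambda Bx$. The matrices are symmetric positive definite, $\lambda_p<\lambda_{p+1}$, and the $p$ starting vectors are not deficient in the wanted invariant subspace. One orthogonality relation, used twice, gives global convergence, the rate $\lambda_j/\lambda_{p+1}$ for column $j$, and the one-step error inequality with quadratic remainder. Multiple eigenvalues are allowed. For these, the eigenvector against which the error is measured may vary within its eigenspace from step to step, and an example shows that the theorem is false without this freedom.

## 1. Introduction.

In this paper we study the trace minimization algorithm for the $p$ smallest eigenvalues of

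$$Ax=\lambda Bx, \tag{1.1}$$

where $A$ and $B$ are real symmetric positive definite matrices of order $n>p$. The main result of Sameh and Wisniewski [SaWi82, Thm. 2.2] assumes $\lambda_p<\lambda_{p+1}$ and a nondeficient start, and makes two assertions. First, column $j$ of the iterate converges with asymptotic rate at most $\rho_j=\lambda_j/\lambda_{p+1}$. Second, one minimization step multiplies the error in that column by at most $\rho_j$, up to terms of second order. For the proof they refer to Rutishauser's analysis of simultaneous iteration [Ruti69]. A later account of the algorithm is [SaTo00].

The standard analysis of simultaneous iteration has two stages; see Parlett [Parl80, § 14.4]. One shows that the $k$th subspace contains a vector within $O(\rho_j^k)$ of the eigenvector, and then that the Ritz vector is about as good. The second stage can also be carried out with Saad's Rayleigh–Ritz error bound [Saad11, Chap. 4], as is done for simple eigenvalues in [LSXZ26]. The one-step inequality needs a further argument. An upper bound $O(\rho_j^k)$ does not compare consecutive errors, and the minimization step does not produce Ritz vectors.

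Recently, Zhao [Zhao26] obtained asymptotic formulas for every component of the Ritz vectors by a contraction mapping argument, assuming distinct eigenvalues. His formulas show, among other things, that the error components along the wanted eigenvectors are of second order.

Our proof starts from the classical representation of the subspace as the graph of a matrix $T$, which is found in substance in [Ruti69] and [Parl80]. The simplification comes after that. The first $p$ components of any vector orthogonal to the graph are $-T^T$ times the remaining ones, and both the residual and the trace minimization correction are such vectors. The two resulting identities give both assertions together, one column at a time. No Rayleigh–Ritz error bound, minimax principle, fixed point theorem or expansion of a matrix inverse is needed, and multiple eigenvalues are not a separate case. For these we choose the reference eigenvectors to suit the approximation, a familiar device used, for example, in [OgAi16].

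The proof occupies § 2.2. Section 3, on which it does not depend, explains how the theorem must be read for multiple eigenvalues.

All norms are two-norms. We write $e_j$ for the $j$th coordinate vector, $E$ for the first $p$ columns of $I_n$, and $(u;v)$ for the vector with $u$ stacked above $v$. Besides the continuous dependence of eigenvalues on the entries of a matrix, § 2 uses only the following standard fact.

**THEOREM 1.1** [Fran68, p. 106]. *For symmetric positive definite $A$ and $B$, some matrix $Z$ satisfies*

$$Z^TBZ=I_n,\qquad Z^TAZ=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad 0<\lambda_1\le\dots\le\lambda_n. \tag{1.2}$$

We call any such $Z$ an *eigenvector matrix*. Its $j$th column is an eigenvector of (1.1) for $\lambda_j$, and is unique up to sign when $\lambda_j$ is simple.

## 2. Convergence of trace minimization.

We first describe the iteration and then prove that it converges.

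### 2.1. The algorithm.

**DEFINITION.** An $n\times p$ matrix $Y$ is an *ordered section* if

$$Y^TBY=I_p,\qquad Y^TAY=\operatorname{diag}(\sigma_1,\dots,\sigma_p),\qquad \sigma_1\le\dots\le\sigma_p. \tag{2.1}$$

Let $Y_0$ be an ordered section with the same range as the $p$ independent starting vectors. Given $Y_k$, let $\bar Y_k$ minimize $\operatorname{tr}(\bar Y_k^TA\bar Y_k)$ subject to

$$Y_k^TB(\bar Y_k-Y_k)=0, \tag{2.2}$$

and let $Y_{k+1}$ be any ordered section with the same range as $\bar Y_k$. This is the iteration of [SaWi82, § 2.3].

The Lagrange condition for the minimum is $A\bar Y_k=BY_kL$ for some $p\times p$ matrix $L$. Since $Y_k^TB\bar Y_k=I_p$, the matrix $\bar Y_k$ has rank $p$. Hence, as observed in [SaWi82],

$$\operatorname{range}Y_{k+1}=\operatorname{range}\bar Y_k=A^{-1}B\,\operatorname{range}Y_k. \tag{2.3}$$

Let $X=ZE$. We call the start *nondeficient* if $X^TBY_0$ is nonsingular. No weaker meaning of this hypothesis is possible: by (2.3) the rank of $X^TBY_k$ does not depend on $k$, and it must be $p$ if the range of $Y_k$ is to approach that of $X$.

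### 2.2. The convergence theorem.

**THEOREM 2.1.** *Let $A$ and $B$ be symmetric positive definite, let $\lambda_p<\lambda_{p+1}$, and let the start be nondeficient. Put $\rho_j=\lambda_j/\lambda_{p+1}$. Then there are eigenvector matrices $Z_k$ such that the errors defined by*

$$Y_k=Z_k(E+F_k),\qquad \bar Y_k=Z_k(E+\bar F_k)$$

*satisfy, for $j=1,\dots,p$ and $k\to\infty$,*

$$\|F_ke_j\|=O(\rho_j^k), \tag{2.4}$$

$$\|\bar F_ke_j\|\le\rho_j\|F_ke_j\|+O(\|F_k\|^2). \tag{2.5}$$

If $\lambda_j$ is simple, then $Z_ke_j=\pm Ze_j$, so column $j$ converges, apart from its arbitrary sign, to the fixed eigenvector $Ze_j$. Otherwise $Z_ke_j$ may vary within the eigenspace of $\lambda_j$.

*Proof.* Replacing $A$, $B$, $Y_k$, $\bar Y_k$ by $Z^TAZ$, $Z^TBZ$, $Z^{-1}Y_k$, $Z^{-1}\bar Y_k$, we may assume that $B=I$ and $A=\operatorname{diag}(\Lambda_1,\Lambda_2)$ is the diagonal matrix in (1.2), with $\Lambda_1$ of order $p$.

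*The subspaces.* The first $p$ rows of $Y_0$ form a nonsingular matrix, so its range is a graph $\{(u;T_0u):u\in\mathbb R^p\}$. By (2.3), the range of $Y_k$ is the graph of $T_k$, where $T_{k+1}=\Lambda_2^{-1}T_k\Lambda_1$. Thus $\|T_{k+1}\|\le\rho_p\|T_k\|$, so that $T_k\to0$, and

$$\|T_{k+1}z\|\le\rho_j\|T_kz\|\qquad\text{whenever }\Lambda_1z=\lambda_jz. \tag{2.6}$$

*The two identities.* Fix $j$, and write $T=T_k$, $\bar T=T_{k+1}$, $\tau=\|T\|$ and $\sigma=\sigma_j$. The $j$th columns of $Y_k$ and $\bar Y_k$ have the form

$$y=(u;Tu),\qquad \bar y=(\bar u;\bar T\bar u),\qquad \|u\|\le1.$$

A vector $(a;b)$ orthogonal to the graph of $T$ satisfies $a=-T^Tb$. By (2.1) and (2.2), both $Ay-\sigma y$ and $\bar y-y$ are orthogonal to this graph. Therefore

$$(\Lambda_1-\sigma I)u=-T^T(\Lambda_2-\sigma I)Tu, \tag{2.7}$$

$$\bar u-u=-T^T(\bar T\bar u-Tu). \tag{2.8}$$

*The estimates.* The $p$ columns of $Y_k$ give $p$ independent vectors $u$. So by (2.7), $\sigma_1,\dots,\sigma_p$ are the ordered eigenvalues of $(I+T^TT)^{-1}(\Lambda_1+T^T\Lambda_2T)$. This matrix tends to $\Lambda_1$, and hence $\sigma\to\lambda_j$.

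Let $w=(z;0)$ be the orthogonal projection of $y$ on the eigenspace of $\lambda_j$. That is, $z$ is $u$ with every component $i$ for which $\lambda_i\ne\lambda_j$ set to zero. In those rows of (2.7) the factor $\lambda_i-\sigma$ is eventually bounded away from zero, and dividing by it gives

$$\|u-z\|=O(\tau\|Tu\|)=O(\tau^2). \tag{2.9}$$

Thus $\|Tu\|\le\|Tz\|+O(\tau^2)\|Tu\|$, and so $\|Tu\|\le2\|Tz\|$ for large $k$. Applying (2.6) $k$ times to this $z$ gives $\|Tz\|\le\rho_j^k\|T_0\|$. Hence

$$\|y-w\|\le\|u-z\|+\|Tu\|=O(\rho_j^k). \tag{2.10}$$

Next, (2.8) gives $\|\bar u-u\|\le\tau^2(\|\bar u-u\|+2)$. So $\bar u$, like $u$, equals $z+O(\tau^2)$, and

$$y-w=(0;Tz)+O(\tau^2),\qquad \bar y-w=(0;\bar Tz)+O(\tau^2). \tag{2.11}$$

By (2.6),

$$\|\bar y-w\|\le\rho_j\|y-w\|+O(\tau^2). \tag{2.12}$$

*Normalization.* It remains to express (2.10) and (2.12) in terms of $F_k$. We restore the column subscripts. Projections belonging to different eigenvalues are orthogonal, while for $\lambda_i=\lambda_j$,

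$$w_i^Tw_j=y_i^Ty_j-(y_i-w_i)^T(y_j-w_j).$$

The projections belonging to $\lambda_j$ therefore have Gram matrix $I+O(\varepsilon^2)$, where $\varepsilon=\min(\tau,\rho_j^k)$. For large $k$, orthonormalizing them by Gram–Schmidt moves each by $O(\varepsilon^2)$ within the eigenspace, which preserves (2.10)–(2.12). Take the resulting $p$ vectors, followed by $e_{p+1},\dots,e_n$, as the columns of $Z_k$. For the finitely many earlier $k$, take $Z_k=I$.

Since $Z_k$ is orthogonal, (2.10) is now (2.4). Let $U$ consist of the first $p$ rows of $Y_k$. The last $n-p$ rows of $F_k$ are $TU$, and $U^TU=I-(TU)^TTU\to I$. Hence $\tau\le\|F_k\|\,\|U^{-1}\|=O(\|F_k\|)$, and (2.12) gives (2.5). □

### 2.3. Two consequences.

As in [SaWi82], inequality (2.5) compares $Y_k$ with $\bar Y_k$. The same reduction holds after the next section is formed, if columns belonging to the same eigenvalue are taken together.

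**COROLLARY 2.2.** *Under the hypotheses of Theorem 2.1, and with the $Z_k$ of its proof, let $j\le p$, $J=\{i:\lambda_i=\lambda_j\}$ and $\phi_k=(\sum_{i\in J}\|F_ke_i\|^2)^{1/2}$. Then*

$$\phi_{k+1}\le\rho_j\phi_k+O(\|F_k\|^2).$$

*In particular, for simple $\lambda_j$, (2.5) holds with $F_{k+1}$ in place of $\bar F_k$.*

*Proof.* Write $Z_ke_i=(q_i;0)$ for $i\in J$. By (2.11), $\|F_ke_i\|=\|T_kq_i\|+O(\|T_k\|^2)$. The $q_i$ and the $e_i$, $i\in J$, are orthonormal bases of the same space, so

$$\phi_k=\Big(\sum_{i\in J}\|T_ke_i\|^2\Big)^{1/2}+O(\|T_k\|^2).$$

Now use (2.6) and $\|T_{k+1}\|\le\|T_k\|=O(\|F_k\|)$. □

We also recover the estimate behind the stopping criterion of [SaWi82, § 2.4]. Since $\bar Tz=\lambda_j\Lambda_2^{-1}Tz$, we have $\|\Lambda_2^{1/2}\bar Tz\|\le\rho_j\|\Lambda_2^{1/2}Tz\|$. With $x=Z_ke_j$, (2.11) then gives

$$(\bar y-x)^TA(\bar y-x)\le\rho_j^2\,(y-x)^TA(y-x)+O(\|F_k\|^3).$$

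## 3. Multiple eigenvalues.

The statement in [SaWi82] admits multiple eigenvalues but does not say which eigenvectors are then meant. We show that they cannot in general be held fixed in (2.4) and (2.5). We then show that convergence to fixed eigenvectors, without the rate, remains true when the sections are chosen consistently.

### 3.1. An example.

Take $p=2$, $B=I$ and $A=\operatorname{diag}(1,1,3,4)$, so that $\rho_1=\rho_2=1/3$. Choose the start so that

$$T_0=\begin{bmatrix}0&1\\1&1\end{bmatrix},\qquad\text{whence}\qquad T_k=\begin{bmatrix}0&\alpha\\ \beta&\beta\end{bmatrix},\quad \alpha=3^{-k},\quad\beta=4^{-k}.$$

By (2.7), $u$ is an eigenvector, with eigenvalue $(\sigma-1)/\alpha^2$, of

$$\alpha^{-2}(I+T^TT)^{-1}T^T(\Lambda_2-I)T,$$

and this matrix tends to $\operatorname{diag}(0,2)$. Hence $\sigma_2-1\sim2\alpha^2$, the ordered section is eventually unique up to signs, and with suitable signs $Y_k\to E$. The only candidates for fixed reference eigenvectors are therefore $e_1$ and $e_2$.

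Write $u=(\xi;\eta)$ for the second column, so that $\xi\to0$ and $\eta\to1$. The first row of (2.7) reads

$$(\sigma_2-1)\xi=(4-\sigma_2)\beta^2(\xi+\eta),$$

and consequently

$$\xi\sim\frac{3\beta^2}{2\alpha^2}=\frac32\Big(\frac9{16}\Big)^k.$$

Since $\tau=O(3^{-k})=o(\xi)$ and the columns of $Y_k$ are orthonormal, $\|y_2-e_2\|\sim\xi$ and $\|Y_k-E\|=O(\xi)$. By (2.11), $\bar y_2-y_2=O(\tau)$, so $\|\bar y_2-e_2\|\sim\xi$ as well.

With $Z_k=I$ held fixed, the rate is thus $9/16$ rather than $1/3$, and $\|\bar F_ke_2\|/\|F_ke_2\|\to1$ while $\|F_k\|^2=o(\|F_ke_2\|)$. Both (2.4) and (2.5) fail. The columns approach the eigenspace at the stated rate, but turn within it more slowly.

### 3.2. Convergence to fixed eigenvectors.

An ordered section is determined by its range only up to signs and up to rotations among columns with equal $\sigma_j$. Some rule for these choices is needed if $Y_k$ itself is to converge. The ordered sections with a given range form a nonempty compact set, so one of them is lexicographically largest when the entries are listed in a fixed order.

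Here alone we use the Tarski–Seidenberg theorem [BoCR98, Chap. 2]: *if a subset of $\mathbb R^n$ is defined by a first-order formula in real polynomial equations and inequalities, then membership in it is determined by the signs of finitely many polynomials.*

**THEOREM 3.1.** *Under the hypotheses of Theorem 2.1, let each $Y_k$ be the lexicographically largest ordered section with its range. Then $Y_k$ converges, and column $j$ of the limit is an eigenvector for $\lambda_j$.*

*Proof.* By (2.3), $Y_k$ has the range of $Z\operatorname{diag}(t)Z^{-1}Y_0$ at $t=(\lambda_1^{-k},\dots,\lambda_n^{-k})$. Fix $i$, $j$ and a real number $\gamma$. The condition that entry $(i,j)$ of the largest ordered section with this range exceeds $\gamma$ is a first-order formula in $t$. It is therefore determined by the signs of finitely many polynomials in $t$.

At the stated values of $t$, each polynomial is a finite sum $\sum_l\kappa_l\mu_l^k$ with distinct $\mu_l>0$, so its sign is eventually constant. Thus, for every $\gamma$, entry $(i,j)$ of $Y_k$ is either eventually greater than $\gamma$ or eventually at most $\gamma$. A bounded sequence with this property converges. By (2.4), column $j$ of the limit is an eigenvector for $\lambda_j$. □
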